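\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Necessary and Sufficient Condition for Consistency of\\ Empirical Likelihood in the Causal Density Ratio Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional causal inference requires estimates of counterfactual distributions. Zhang, Reid and Sun (2024) obtain them by empirical likelihood (EL) under a density ratio model (DRM), and prove consistency when the covariates, outcomes and parameters are confined to bounded sets. We determine exactly when the fitted distributions are consistent. Let $\rho_n$ be the expected posterior probability of correctly identifying one of $n$ units from its outcome. For any sequence of fixed designs, continuous baselines and linear specifications of bounded dimension, the maximum EL estimator of the counterfactual distributions at the design points is consistent if and only if $\rho_n\to0$. If this condition fails, no estimator is locally uniformly consistent. With $m$ unrestricted parameters, the risk is at most a universal multiple of $m\log(2m)\rho_n\log(e/\rho_n)$, without any boundedness, moment or entropy condition. For fixed $m$, this is sharp up to the logarithm. In a random sample, $\rho_n\to0$ holds automatically, which gives strong consistency without compactness.
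\end{abstract}

\section{Introduction}

A treatment may change the spread and the tails of an outcome as well as its mean. To study such effects one has to estimate a distribution for every combination of treatment and covariates, although each combination is typically observed only once. Information must therefore be shared between units. \citet{ZRS} share it through a density ratio model (DRM) \citep{Anderson}, in which all conditional counterfactual distributions are exponential tilts of one unknown baseline. They fit the model by empirical likelihood (EL) \citep{Owen}. Their main result, Theorem~4.1, shows that the maximum EL estimator (MELE) is consistent when the covariates are bounded, the outcome and parameter spaces are compact, and the tilts form a uniformly bounded Glivenko--Cantelli class. These conditions exclude Gaussian, gamma and Poisson outcomes. They also leave open how different the units may be before the sharing fails.

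Estimators of this type have a long history. \citet{Vardi}, \citet{GVW} and \citet{ChenLiu} treat a fixed number of populations. \citet{LuoTsai}, \citet{Diao} and \citet{Huang} develop large-sample theory for regression versions. Two recent papers give finite-sample results. \citet{LLQ} allow a nonparametric interaction between covariates and outcome. They assume independent and identically distributed (i.i.d.) data, uniformly bounded interactions and uniform entropy bounds. \citet{Micaletto} takes the tilts as known and bounds the error of the estimated normalizing constants through an overlap graph. We know of no necessary and sufficient condition for consistency when the tilts are unknown and each unit may have its own distribution.

In this paper, we give such a condition. It involves a single number $\rho_n\in[1/n,1]$, which measures how well a unit can be identified from its outcome. Our main result, Theorem~\ref{thm:iff}, states that the fitted distributions are consistent if and only if $\rho_n\to0$, and that no other estimator is locally uniformly consistent under a weaker condition. The design, the basis function and the true parameters may all change with $n$, and the likelihood is maximized over all of $\R^m$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give finite-sample risk bounds, and the upper bound also covers misspecified models. Theorem~\ref{thm:iid} returns to random samples and extends the consistency theorem of \citet{ZRS} to unbounded covariates, outcomes and parameter spaces. Finally, a Gaussian example shows that when $\rho_n$ stays away from zero, the estimated parameter can converge to twice its true value.

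\section{The problem setup}

Unit $i=1,\ldots,n$ has covariates $x_i$, treatment $a_i$ and outcome $Y_i\in\R$. We call $u_i=(x_i,a_i)$ its design point. Under the stable unit treatment value assumption and unconfoundedness, the law $P_i$ of $Y_i$ given $u_i$ is the conditional counterfactual distribution of $Y(a_i)$ given $X=x_i$. We treat the design as fixed and the outcomes as independent. The same symbol denotes a distribution and its distribution function.

\subsection{The density ratio model}

The DRM states that $P_i=G(\cdot\mid u_i)$, where
\begin{equation}\label{eq:drm}
\dd G(y\mid u)=\exp\{\alpha(u)+\beta(u)^\top\bq(y)\}\,\dd G_0(y),
\qquad \int\bq\,\dd G_0=0 .
\end{equation}
Here $\bq:\R\to\R^d$ is a known measurable function, $G_0$ is an unknown baseline, and $\alpha(u)$ is a normalizing constant. Until Section~\ref{sec:iid} we take
\[
\beta(u)=\Phi(u)\theta,\qquad\theta\in\R^m,
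\]
with a known $d\times m$ matrix $\Phi(u)$. This includes treatment-specific linear, polynomial and spline specifications. True values carry an asterisk.

\subsection{The estimator and its loss}

A \emph{fit} consists of a function $\beta$ in the model and a baseline $\sum_jp_j\delta_{Y_j}$ with positive weights. Its conditional probabilities and log-EL are
\begin{equation}\label{eq:fit}
R_{ij}=\frac{p_j\exp\{\beta(u_i)^\top\bq(Y_j)\}}{\sum_lp_l\exp\{\beta(u_i)^\top\bq(Y_l)\}},
\qquad
\ell(\beta,p)=\sum_i\log R_{ii}.
\end{equation}
The fit estimates $P_i$ by $\widehat G_i(y)=\sum_jR_{ij}\one(Y_j\le y)$. For this or any other estimator, we use the loss
\[
L_n=\frac1n\sum_{i=1}^n\|\widehat G_i-P_i\|_\infty^2 .
\]
This loss also controls weighted averages of the distributions. If the weights sum to one and lie in $[0,c/n]$, then the squared uniform error of the average is at most $cL_n$.

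The \emph{deficit} of a fit $(\widehat\beta,\widehat p)$ is $\gamma_n=\sup\ell-\ell(\widehat\beta,\widehat p)$, where the supremum is over all fits. We call any sequence of fits with $\gamma_n=o_P(n)$ a MELE. Since $\ell\le0$, a MELE exists even if the supremum is not attained.

\citet{ZRS} also impose the constraint
\begin{equation}\label{eq:constraint}
\sum_jp_j\bq(Y_j)=0 .
\end{equation}
Suppose that every coordinate of $\beta$ has an intercept and that $0$ is interior to the convex hull of the $\bq(Y_j)$. Then \eqref{eq:constraint} does not affect the fitted distributions, because a tilt of $p$ can be absorbed into the intercept. Otherwise it is a real restriction. We show in the proof of Theorem~\ref{thm:iid} that it is harmless in random samples.

\section{The re-identification probability}

Let $\mu=\sum_iP_i$ and $W_i=\dd P_i/\dd\mu$. The $P_i$ are mutually absolutely continuous, so we may take $W_i>0$ and $\sum_iW_i=1$ everywhere. If a unit is drawn uniformly and only its outcome $y$ is reported, then $W_i(y)$ is the posterior probability that it was unit $i$. We define the \emph{re-identification probability}
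\begin{equation}\label{eq:rho}
\rho_n=\frac1n\sum_i\E W_i(Y_i)=\frac1n\int\sum_iW_i^2\,\dd\mu .
\end{equation}
It equals $1/n$ when the $P_i$ coincide and approaches $1$ as they become mutually singular. If the $P_i$ have densities $g_i$ with respect to a common measure, then
\begin{equation}\label{eq:max}
n\rho_n=\int\frac{\sum_ig_i^2}{\sum_ig_i}\le\int\max_ig_i .
\end{equation}
Thus $n\rho_n$ is at most the number of distinct design points, and may be read as an effective number of populations. It is the trace of the overlap matrix that \citet{HNW} and \citet{LiangHan} use to study permutation mixtures. We impose no condition on the spectral gap of that matrix.

We write $\omega(s)=s\log(e/s)$ for $0\le s\le1$ and $\omega(s)=1$ for $s\ge1$. This function is concave and nondecreasing, and $\omega(cs)\le c\,\omega(s)$ for $c\ge1$.

\section{Theoretical properties}

All proofs are in the supplementary material.

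\subsection{A uniform likelihood inequality}

Put $W_{ij}=W_i(Y_j)$ and $\ell^\circ=\sum_j\log W_{jj}$. The $i$th row of $W$ gives an unbiased estimate of $P_i$, which would be available if $\alpha^*$ and $\beta^*$ were known. We compare every fit with this matrix. For a positive $n\times n$ matrix $R$, let
\[
J(R)=\sum_j\log\frac{R_{jj}}{W_{jj}}-\sum_{i,j}(R_{ij}-W_{ij}),
\qquad
H^2(R,W)=\sum_{i,j}\big(R_{ij}^{1/2}-W_{ij}^{1/2}\big)^2 .
\]
For the matrix \eqref{eq:fit} of a fit, $J(R)=\ell(\beta,p)-\ell^\circ$.

\begin{proposition}\label{prop}
Let $Y_i\sim P_i$ be independent, with mutually absolutely continuous laws, and let $z_1,\ldots,z_n:\R\to\R^m$ be measurable. Let $\mathcal M$ be the set of matrices whose entries satisfy
\[
R_{ij}=\exp\{\eta_i+\eta_j'+\theta^\top z_i(Y_j)\}\le1
\]
for some $\eta,\eta'\in\R^n$ and $\theta\in\R^m$. There is a universal constant $C$ such that, for every $s\ge0$, with probability at least $1-211e^{-s}$,
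\[
\sup_{R\in\mathcal M}\Big\{J(R)+\tfrac12H^2(R,W)\Big\}\le Cm\log(2m)\{n\omega(\rho_n)+s\}.
\]
\end{proposition}

With $z_i(y)=\Phi(u_i)^\top\bq(y)$, the set $\mathcal M$ contains the matrix of every fit. The proof has to deal with $2n$ nuisance parameters and with an unbounded $\theta$. For the nuisance parameters we use a bound on permanents, obtained by the random-order method of \citet{Radhakrishnan} as developed by \citet{CucklerKahn} and \citet{AnariRezaei}. For $\theta$ we split the sample at random into $O(m)$ blocks. A value of $\theta$ that overfits the sample is likely to overfit $2m$ of the blocks. By Helly's theorem, some value that overfits these $2m$ blocks is determined by only $m$ of them, and the other $m$ serve as independent test data. This last step is the support-constraint argument of \citet{CalafioreCampi}. In related work on logistic regression with arbitrary designs, \citet{CPZ} apply a planar quantitative Helly theorem to blocks of observations.

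\subsection{Risk bounds}

The upper bound does not require the DRM to be correct. Let
\[
\kappa_n=\inf\frac1n\sum_i\KL\{P_i\,\|\,G(\cdot\mid u_i)\},
\]
where the infimum is over all members of the DRM. Under the DRM, $\kappa_n=0$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for all mutually absolutely continuous $P_1,\ldots,P_n$, all $\Phi$ and $\bq$, and every fit with deficit $\gamma_n$,
\[
\E L_n\le C\Big\{m\log(2m)\,\rho_n\log\frac e{\rho_n}+\kappa_n+\frac{\E\gamma_n}n\Big\}.
\]
\end{theorem}

For example, if the DRM holds and $n\rho_n$ is bounded, then the MELE is consistent with $m=o(n/\log^2n)$ parameters.

For the lower bound, let $\mathcal N(G_0^*)$ be the set of baselines $G$ with $\int\bq\,\dd G=0$ and $1/2\le\dd G/\dd G_0^*\le2$. We write $\E_GL_n$ for the risk when the true parameter is $(\theta^*,G)$.

\begin{theorem}\label{thm:lower}
Let $G_0^*$ be continuous, and let $\rho_n$ be computed under $(\theta^*,G_0^*)$. Suppose that the design is a list of $n/r$ points, each used $r$ times; every design has this form with $r=1$. Then every estimator, even one that knows $\theta^*$, satisfies
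\[
\sup_{G\in\mathcal N(G_0^*)}\E_GL_n\ge\frac{c\,r\rho_n^2}{(d+2)^2},
\]
where $c>0$ is universal.
\end{theorem}

Section~\ref{sec:gauss} gives designs with $r\rho_n\ge1/9$ for every divisor $r$ of $n$. For fixed $m$, the dependence on $\rho_n$ in Theorem~\ref{thm:upper} is therefore optimal up to the factor $\log(e/\rho_n)$.

\subsection{A necessary and sufficient condition for consistency}

\begin{theorem}\label{thm:iff}
For each $n$, let the DRM hold with a continuous baseline $G_0^*$. The design, $\Phi$, $\bq$, $\theta^*$ and $G_0^*$ may depend on $n$ in any way, provided that $m$ and $d$ stay bounded. Then the following are equivalent.
\begin{enumerate}
\item[(a)] $\rho_n\to0$.
\item[(b)] Every MELE satisfies $L_n\to0$ in probability.
\item[(c)] Some MELE satisfies $L_n\to0$ in probability.
\item[(d)] Some estimator, which may use $\theta^*$, satisfies $\sup_{G\in\mathcal N(G_0^*)}\E_GL_n\to0$.
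\end{enumerate}
\end{theorem}

Statements (b) and (c) concern the given sequence of true distributions. When (a) fails, the MELE thus fails at that very sequence, and not only in the worst case over a neighborhood. Continuity of $G_0^*$ is needed only for the necessity of (a).

\subsection{Random designs}\label{sec:iid}

Now let $(U_i,Y_i)$ be i.i.d.\ copies of $(U,Y)$, where $U=(X,A)$ has law $P_U$ and \eqref{eq:drm} holds. We compute $\rho_n$ and $L_n$ conditionally on the design. The function $\beta$ ranges over a class $\mathcal B$ that contains $\beta^*$ and need not be linear. The next theorem concerns the constrained estimator of \citet{ZRS}.

\begin{theorem}\label{thm:iid}
Suppose that $\bq(Y)$ is not concentrated on an affine hyperplane, and that either
\begin{enumerate}
\item[(A1)] $\mathcal B$ is contained in a finite-dimensional linear space $\mathcal L$; or
\item[(A2)] $\mathcal B$ is a uniformly bounded Glivenko--Cantelli class and $\E|\bq(Y)|<\infty$.
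\end{enumerate}
Let $(\widehat\beta,\widehat p)$ maximize $\ell$ subject to $\beta\in\mathcal B$ and \eqref{eq:constraint}, up to an error that is almost surely $o(n)$. Let $\widehat G_0=\sum_j\widehat p_j\delta_{Y_j}$. Then the following hold almost surely.
\begin{enumerate}
\item[(a)] We have $\rho_n\to0$ and $L_n\to0$, and there are $v_n\in\R^d$ such that $\widehat\beta-v_n\to\beta^*$ in $P_U$-probability.
\item[(b)] We have $v_n\to0$ and $\|\widehat G_0-G_0^*\|_\infty\to0$ under any one of these conditions:
\begin{enumerate}
\item[(i)] (A1) holds and no member of $\mathcal L$ is $P_U$-almost surely a nonzero constant;
\item[(ii)] $0$ is interior to the convex hull of the support of $\beta^*(U)$;
\item[(iii)] $\bq$ is bounded on the outcome space.
\end{enumerate}
\end{enumerate}
\end{theorem}

The shift $v_n$ cancels from every contrast between treatments or covariate values. Under (A1), these contrasts are therefore consistently estimated with no moment condition on the marginal laws of $X$ and $Y$.

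In case (b) we also have $\widehat\theta\to\theta^*$ if the map $\theta\mapsto\beta$ is injective modulo $P_U$-null sets and is either linear, or continuous on a compact set. The combination of (A2) and (iii) is the setting of Theorem~4.1 of \citet{ZRS}, with $\bq$ bounded on their compact outcome space.

\section{Examples}

\subsection{Gaussian outcomes}\label{sec:gauss}

Let $\bq(y)=y$ and $G_0^*=N(0,1)$, so that $P_i=N(\beta^*(u_i),1)$. Suppose that $n_k$ of the means lie in $I_k=[k,k+1)$, and that $N$ of these intervals are occupied. By \eqref{eq:max}, $n\rho_n\le N\{1+(2\pi)^{-1/2}\}\le2N$.

Conversely, if the $i$th mean lies in $I_k$, then $P_i(I_k)\ge1/3$. The Cauchy--Schwarz inequality gives $\int W_i^2\,\dd\mu\ge1/\{9\mu(I_k)\}$. Since $\sum_k\mu(I_k)=n$, a second application gives $n\rho_n\ge(\sum_kn_k^{1/2})^2/(9n)$. Hence
\[
\tfrac19(N/n)^2\le\rho_n\le2N/n .
\]
For bounded $m$, the MELE is consistent if and only if the means occupy $o(n)$ unit intervals. If the means are $1,\ldots,N$ and each is used $r=n/N$ times, the same inequalities give $1/9\le r\rho_n\le2$.

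\subsection{An inconsistent parameter estimate}\label{sec:pairs}

In the same model, let $\beta(u)=\theta x$ with $\theta^*=1$, and let $n$ be even. Take $x_{2k-1}=c_k$ and $x_{2k}=c_k+1$, where the $c_k$ are at least $n$ apart. Every mean then has its own unit interval, so $\rho_n\ge1/9$. We show in the supplementary material that every MELE satisfies
\[
\widehat\theta\to2\quad\text{in probability.}
\]
This is an incidental parameter problem in the sense of \citet{NeymanScott}, and the factor two is familiar from logistic regression with matched pairs. The model has one slope and one baseline, but the baseline supplies a separate nuisance parameter to each isolated pair.

\section{Discussion}

For continuous outcomes and a bounded number of parameters, the re-identification probability alone decides whether the fitted counterfactual distributions are consistent. The sizes of the covariates, outcomes and parameters matter only through this number. Its trend to zero is automatic in a random sample, but not in a fixed design.

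Several questions remain. We do not know whether the logarithms in Theorem~\ref{thm:upper} can be removed, or whether the product $m\rho_n$ can be replaced by $m/n+\rho_n$. The loss $L_n$ concerns the observed design points and does not cover extrapolation. If none of the conditions in Theorem~\ref{thm:iid}(b) holds, we have not shown that \eqref{eq:constraint} selects the correct shift. Finally, our results apply to the marginal approximation in Algorithm~2 of \citet{ZRS} only to the extent that its deficit is small.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proofs}

\subsection{Three lemmas}

The first lemma is a permanent bound of Bregman type.

\begin{lemma}\label{lem:per}
Let $M$ be a positive $k\times k$ matrix whose columns sum to one. Then, summing over permutations $\sigma$,
\[
\sum_\sigma\prod_jM_{\sigma(j)j}\exp\{-\omega(M_{\sigma(j)j})\}\le e^{-k}.
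\]
\end{lemma}

\begin{proof}
The case $k=1$ is an equality, so let $k\ge2$. Give the columns independent uniform marks $T_j\in[0,1]$. In decreasing order of the marks, let each column $j$ choose an unused row $i$ with probability proportional to $M_{ij}$. Given the marks, the result is $\sigma$ with probability
\[
\prod_j\frac{M_{\sigma(j)j}}{\sum_{l:T_l\le T_j}M_{\sigma(l)j}} .
\]
Given $T_j=s$, the $j$th denominator has mean $c+s(1-c)$, where $c=M_{\sigma(j)j}$. By Jensen's inequality, its expected logarithm is at most
\[
\int_0^1\log\{c+s(1-c)\}\,\dd s=-1+\frac{c\log(1/c)}{1-c}\le-1+\omega(c).
\]
By Jensen's inequality again, the unconditional probability of $\sigma$ is at least $\prod_jM_{\sigma(j)j}\exp\{1-\omega(M_{\sigma(j)j})\}$. These probabilities sum to one.
\end{proof}

\begin{lemma}\label{lem:helly}
Let $\psi_1,\ldots,\psi_B:\R^m\to\R$ be independent random concave functions with $\E e^{\psi_b(\theta)/2}\le1$ for all $b$ and $\theta$. Then, for $h\ge0$,
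\[
\PP\{\text{for some $\theta$, $\psi_b(\theta)\ge2h$ for at least $2m$ indices $b$}\}\le\binom Bm^2e^{-mh}.
\]
\end{lemma}

\begin{proof}
The sets $K_b=\{\psi_b\ge2h\}$ are closed and convex. For a set $S$ of $m$ indices, let $\theta_S$ be the point of least Euclidean norm in $\bigcap_{b\in S}K_b$, or $0$ if the intersection is empty.

Suppose that $2m$ of the sets intersect, and let $\theta^\circ$ be the point of least norm in their intersection. These sets and the open ball $\{|\theta|<|\theta^\circ|\}$ have no common point. By Helly's theorem, some $m+1$ of these $2m+1$ convex sets have no common point, and the ball must be one of them. Hence $\theta^\circ=\theta_S$, where $S$ indexes the other $m$.

On the event in question there are therefore disjoint sets $S,S'$ of size $m$ with $\psi_b(\theta_S)\ge2h$ for all $b\in S'$. For fixed $S$ and $S'$, independence and Markov's inequality bound the probability of this by $e^{-mh}$. A union bound completes the proof.
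\end{proof}

\begin{lemma}\label{lem:feige}
Let $B\ge2$ be an integer, let $\xi_j$ be independent Bernoulli$(1/B)$ variables, and let $c_j\le\Lambda$ be real numbers, where $\Lambda>0$. Then $\PP\{\sum_jc_j(\xi_j-1/B)\ge-\Lambda\}\ge1/52$.
\end{lemma}

\begin{proof}
We use the inequality of \citet[Theorem~1]{Feige}: if $Z_1,\ldots,Z_k$ are independent and nonnegative with mean one, then $\PP(\sum_jZ_j<k+1)\ge1/13$.

If at least $B$ coefficients are negative, let $S$ index the $B$ most negative ones and put $D=\min_{j\in S}|c_j|$. Otherwise let $S$ index all the negative ones and put $D=0$. With probability at least $(1-1/B)^B\ge1/4$, all $\xi_j$ with $j\in S$ vanish, and then the sum over $S$ is at least $D$.

Off $S$ we have $|c_j|\le\Lambda'=\max(\Lambda,D)$. Apply Feige's inequality to $Z_j=1-c_j(\xi_j-1/B)/\Lambda'$. It shows that the sum off $S$ exceeds $-\Lambda'$ with probability at least $1/13$. The two events are independent, and $D-\Lambda'\ge-\Lambda$.
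\end{proof}

\subsection{The likelihood inequality}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $B=416m$, $\pi=1/B$ and $t=1/\log B<1/6$. A plus sign in a subscript denotes a sum over that index. In particular, $W_{+j}=1$.

\medskip\noindent\emph{Step 1: the likelihood of a fixed block.}
For $I\subset\{1,\ldots,n\}$ and a positive matrix $V$, define
\begin{align*}
J_I(V)&=\sum_{j\in I}\log\frac{V_{jj}}{W_{jj}}-\frac1\pi\sum_{i,j\in I}(V_{ij}-W_{ij}),\\
D_I&=\frac1\pi\sum_{i,j\in I}W_{ij}-2|I|+\pi n+30\sum_{j\in I}\omega(W_{jj}/\pi).
\end{align*}
Let $\psi_I(\theta)$ be the supremum over $\eta,\eta'$ of $J_I(V)-2D_I$, where
\begin{equation}\label{eq:V}
V_{ij}=W_{ij}^{1-t}\exp\{\eta_i+\eta_j'+\theta^\top z_i(Y_j)\}.
\end{equation}
The objective is jointly concave in $(\eta,\eta',\theta)$, so $\psi_I$ is concave. It depends only on the outcomes in $I$. We claim that it is finite and that
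\begin{equation}\label{eq:evalue}
\E e^{\psi_I(\theta)/2}\le1\qquad\text{for every fixed $I$ and $\theta$.}
\end{equation}

This is clear for empty $I$. Let $k=|I|\ge1$, and restrict all indices to $I$. A positive matrix can be made doubly stochastic by rescaling its rows and columns, and the resulting matrix is unique \citep{Sinkhorn}. The derivatives of $J_I$ in $\eta,\eta'$ vanish when $S=V/\pi$ is doubly stochastic, so this choice attains the supremum. With $\overline W=W/\pi$ and $w_j=\sum_{i\in I}\overline W_{ij}$, we obtain
\begin{equation}\label{eq:psi}
\tfrac12\psi_I(\theta)=k-\pi n+\sum_{j\in I}\Big\{\frac12\log\frac{S_{jj}}{\overline W_{jj}}-\frac{w_j-1}2-30\,\omega(\overline W_{jj})\Big\}.
\end{equation}

The matrix $M_{ij}=(S_{ij}+\overline W_{ij})/(1+w_j)$ has column sums one. For all $a,b>0$,
\[
(ab)^{1/2}\le\frac{a+b}2\exp\{30\,\omega(b)-\omega(a+b)\}.
\]
Indeed, if $a+b\le30b$ then the exponent is nonnegative, and otherwise $(ab)^{1/2}\le(a+b)/\sqrt{30}\le(a+b)/(2e)$. Take $a=S_{jj}$ and $b=\overline W_{jj}$. Then $M_{jj}\le a+b$ and $(a+b)/2\le M_{jj}e^{(w_j-1)/2}$, so \eqref{eq:psi} gives
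\[
e^{\psi_I(\theta)/2}\le e^{k-\pi n}\prod_{j\in I}\frac{\pi M_{jj}e^{-\omega(M_{jj})}}{W_j(Y_j)}.
\]
Since $Y_j$ has density $W_j$ with respect to $\mu$,
\[
\E e^{\psi_I(\theta)/2}\le e^{k-\pi n}\pi^k\int\prod_{j\in I}M_{jj}e^{-\omega(M_{jj})}\,\dd\mu^{\otimes k}.
\]
Permuting the outcomes permutes the columns of $\overline W$. By uniqueness, it permutes the columns of $S$, and hence of $M$, in the same way. The measure $\mu^{\otimes k}$ is symmetric and has mass $n^k$. Averaging over permutations and applying Lemma~\ref{lem:per} bounds the integral by $n^ke^{-k}/k!$. Thus the expectation is at most $e^{-\pi n}(\pi n)^k/k!\le1$, which proves \eqref{eq:evalue}.

\medskip\noindent\emph{Step 2: a random block inherits a large likelihood.}
In this step the data and a matrix $R\in\mathcal M$ with parameter $\theta$ are fixed. Write $H^2=H^2(R,W)$ and
\[
\tau=1+\sum_j\omega(W_{jj})+\sum_{i,j}W_{ij}^2+\max_j\log(1/W_{jj}).
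\]
Let $I$ contain each index independently with probability $\pi$. We claim that, for a universal $C_2$, with probability at least $1/104$,
\begin{equation}\label{eq:inherit}
\psi_I(t\theta)\ge\pi t\{J(R)+H^2/2\}-C_2\tau .
\end{equation}

The matrix $V_{ij}=R_{ij}^tW_{ij}^{1-t}$ has the form \eqref{eq:V} with parameter $t\theta$. We use the refined Young inequality $ta+(1-t)b-a^tb^{1-t}\ge t(a^{1/2}-b^{1/2})^2$ \citep{KM}. It is the arithmetic--geometric mean inequality for $(ab)^{1/2}$ and $b$ with weights $2t$ and $1-2t$. It gives
\begin{equation}\label{eq:young}
J(V)\ge t\{J(R)+H^2\}.
\end{equation}
Let $e_j=\one(j\in I)-\pi$. Expanding in these variables yields
\begin{equation}\label{eq:expand}
J_I(V)-2D_I=\pi J(V)+\sum_jc_je_j-F,
\end{equation}
where
\begin{align*}
c_j&=\log(V_{jj}/W_{jj})+3-V_{j+}-V_{+j}-W_{j+},\\
F&=\frac1\pi\sum_{i,j}e_ie_j(V_{ij}+W_{ij})+60\sum_{j\in I}\omega(W_{jj}/\pi).
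\end{align*}
Since $R_{jj}\le1$, we have $c_j\le3\tau$. By Lemma~\ref{lem:feige}, $\sum_jc_je_j\ge-3\tau$ with probability at least $1/52$.

To bound $F$, put $Q=\tau+H^2$ and $N=Q^t\tau^{1-t}$, so that $N\ge\tau\ge1$. All entries of $R$ and $W$ are at most one. Hence $\sum_jR_{jj}\le2Q$ and $\sum_{i,j}R_{ij}^2\le8Q$. H\"older's inequality then gives $\sum_jV_{jj}\le2N$ and $\sum_{i,j}V_{ij}^2\le2N$. Bound the diagonal part of the quadratic form by its mean, and the off-diagonal part by its standard deviation. This gives
\[
\E_I|F|\le\sum_j(V_{jj}+W_{jj})+\Big\{2\sum_{i,j}(V_{ij}+W_{ij})^2\Big\}^{1/2}+60\sum_j\omega(W_{jj})\le67N .
\]
Thus $|F|\le104\cdot67N$ except with probability $1/104$. By \eqref{eq:young} and \eqref{eq:expand}, with probability at least $1/104$,
\[
\psi_I(t\theta)\ge\pi t\{J(R)+H^2\}-C_1N,\qquad C_1=3+104\cdot67 .
\]
For every $\lambda>0$ we have $N\le t\lambda Q+\lambda^{-t/(1-t)}\tau$. Take $\lambda=\pi/(2C_1)$. Then $\lambda^{-t/(1-t)}\le(2C_1B)^{2t}\le2C_1e^2$. Therefore $C_1N\le\pi tH^2/2+C_2\tau$, which proves \eqref{eq:inherit}.

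\medskip\noindent\emph{Step 3: combining the blocks.}
Independently of the data, assign the indices independently and uniformly to blocks $I_1,\ldots,I_B$. Put $h=15+s$. Let $\mathcal A$ be the event that some $\theta$ satisfies $\psi_{I_b}(\theta)\ge2h$ for at least $2m$ blocks. Given the partition, Step~1 shows that Lemma~\ref{lem:helly} applies. Hence
\[
\PP(\mathcal A)\le(416e)^{2m}e^{-mh}\le e^{-s}.
\]
Let $\mathcal E$ be the event that $\pi t\{J(R)+H^2(R,W)/2\}>C_2\tau+2h$ for some $R\in\mathcal M$. It depends only on the data. Given data in $\mathcal E$, fix such an $R$. The expected number of blocks satisfying \eqref{eq:inherit} is at least $B/104=4m$. There are $B$ blocks, so this number is at least $2m$ with probability at least $2m/B=1/208$. Consequently $\PP(\mathcal E)\le208\,\PP(\mathcal A)\le208e^{-s}$.

\medskip\noindent\emph{Step 4: bounding $\tau$.}
A sum $Z$ of independent $[0,1]$-valued variables satisfies $\E e^Z\le e^{2\E Z}$, and so $\PP(Z>2\E Z+s)\le e^{-s}$. This applies to $\sum_j\omega(W_{jj})$, whose mean is at most $n\omega(\rho_n)$ by concavity. It also applies to $\sum_j(\sum_iW_{ij}^2)$, whose mean is $n\rho_n$. Moreover,
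\[
\PP\Big(\min_jW_{jj}\le\frac{e^{-s}}{n^2}\Big)\le\sum_j\int W_j\one\Big(W_j\le\frac{e^{-s}}{n^2}\Big)\dd\mu\le e^{-s}.
\]
Since $n\omega(\rho_n)\ge n\omega(1/n)=1+\log n$, we get $\tau\le6n\omega(\rho_n)+3s$ except with probability $3e^{-s}$. Finally, $1/(\pi t)=B\log B\le Cm\log(2m)$. The proposition now follows from Step~3.
\end{proof}

\subsection{Fixed designs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $R$ be the matrix of the fit, and let $H_i^2$ be the contribution of row $i$ to $H^2(R,W)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:row}
\sum_j|R_{ij}-W_{ij}|\le H_i(2+H_i).
\end{equation}
Put $Z_i=\sup_y|\sum_jW_{ij}\one(Y_j\le y)-P_i(y)|$. Two distribution functions differ by at most one, so
\begin{equation}\label{eq:loss}
\|\widehat G_i-P_i\|_\infty\le3H_i+Z_i,
\qquad
nL_n\le18H^2(R,W)+2\sum_iZ_i^2 .
\end{equation}
The sum in $Z_i$ has mean $\int_{(-\infty,y]}W_i\,\dd\mu=P_i(y)$. Symmetrization, followed by Doob's inequality along the ordered outcomes, gives $\E Z_i^2\le16\sum_j\E W_{ij}^2$. Hence
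\begin{equation}\label{eq:Z}
\sum_i\E Z_i^2\le16n\rho_n .
\end{equation}
Let $\Xi$ be the supremum in Proposition~\ref{prop}. Integrating its tail bound gives $\E\,\Xi_+\le Cm\log(2m)\,n\omega(\rho_n)$. By the definition of $\Xi$,
\begin{equation}\label{eq:H}
H^2(R,W)\le2\{\Xi+\gamma_n+\ell^\circ-\sup\ell\}.
\end{equation}

Take any member of the DRM, with conditional laws $P_i'$ and density ratios $g_i'$ relative to its baseline. Put $W_{ij}'=g_i'(Y_j)/\sum_lg_l'(Y_j)$. The fit with the same $\beta$ and with $p_j\propto1/\sum_lg_l'(Y_j)$ has matrix $W_{ij}'/W_{i+}'$. Since $\sum_iW_{i+}'=n$,
\begin{equation}\label{eq:oracle}
\sup\ell\ge\sum_i\log(W_{ii}'/W_{i+}')\ge\sum_i\log W_{ii}' .
\end{equation}
Apply the chain rule for relative entropy to a uniformly chosen index and its outcome. It gives $\E\sum_i\log(W_{ii}/W_{ii}')\le\sum_i\KL(P_i\|P_i')$. Thus $\E(\ell^\circ-\sup\ell)\le n\kappa_n$, and \eqref{eq:loss}--\eqref{eq:H} complete the proof.
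\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method \citep{Tsybakov}. Let $P_{(1)},\ldots,P_{(N)}$ be the laws at the $N=n/r$ listed points. Partition $\R$ into sets $C_1,\ldots,C_N$ such that $P_{(k)}$ has the largest density on $C_k$. Put $w_k=P_{(k)}(C_k)$ and $\mu_k=\mu(C_k)$. Then $\sum_k\mu_k=n$, and $\sum_kw_k\ge n\rho_n$ by \eqref{eq:max}. We discard the indices with $w_k=0$.

By continuity, we can cut $\R$ into $d+2$ intervals that split $C_k$ into pieces of equal $P_{(k)}$-probability. Choose a function $f_k$ that vanishes off $C_k$, is constant on each piece, and satisfies
\[
\|f_k\|_\infty=1,\qquad\int f_k\,\dd P_{(k)}=0,\qquad\int f_k\,\bq\,\dd G_0^*=0 .
\]
This is possible because there are only $d+1$ linear constraints. Since $|f_k|=1$ on one piece,
\[
\sup_y\Big|\int_{(-\infty,y]}f_k\,\dd P_{(k)}\Big|\ge\frac{w_k}{2(d+2)} .
\]
Let $\varepsilon_k=(1+\mu_k)^{-1/2}/8$. For a vector $\zeta$ of signs, put $h_\zeta=1+\sum_k\zeta_k\varepsilon_kf_k$, which takes values in $[7/8,9/8]$. The baseline proportional to $h_\zeta\,\dd G_0^*$ lies in $\mathcal N(G_0^*)$. Under it, $Y_i$ has law $P_i^\zeta$ proportional to $h_\zeta\,\dd P_i$.

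Let $\zeta$ and $\zeta'$ differ only in coordinate $k$. The normalizing constants of $P_{(k)}^\zeta$ and $P_{(k)}^{\zeta'}$ agree and are at most $9/8$, so
\[
\|P_{(k)}^\zeta-P_{(k)}^{\zeta'}\|_\infty\ge\Delta_k:=\frac{\varepsilon_kw_k}{2(d+2)} .
\]
Next apply the inequality $\|a/\|a\|-b/\|b\|\|\le2\|a-b\|/\|a\|$ to $h_\zeta^{1/2}$ and $h_{\zeta'}^{1/2}$ in $L_2(P_i)$. It bounds the squared Hellinger distance between $P_i^\zeta$ and $P_i^{\zeta'}$ by $6\varepsilon_k^2P_i(C_k)$. The squared Hellinger distance between the joint laws is thus at most $6\varepsilon_k^2\mu_k\le1/4$, and their total variation distance is at most $1/2$.

For each of the $r$ units at the $k$th point, the expected squared errors under $\zeta$ and $\zeta'$ therefore sum to at least $\Delta_k^2/4$. Averaging over $\zeta$ and using the Cauchy--Schwarz inequality, we obtain
\[
\sup_G\E_GL_n\ge\frac r{8n}\sum_k\Delta_k^2
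=\frac{r}{2048(d+2)^2n}\sum_k\frac{w_k^2}{1+\mu_k}
\ge\frac{r\rho_n^2}{4096(d+2)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Under the DRM, \eqref{eq:oracle} gives $\sup\ell\ge\ell^\circ$. Hence (a) implies (b) by \eqref{eq:loss}--\eqref{eq:H}, and (b) implies (c) because a MELE exists.

Replacing $G_0^*$ by a member of $\mathcal N(G_0^*)$ multiplies each $P_i$ and each $W_i$ by at most $4$. It thus multiplies $\rho_n$ by at most $16$. Theorem~\ref{thm:upper}, applied to a fit with $\gamma_n\le1$, now shows that (a) implies (d). Theorem~\ref{thm:lower} with $r=1$ shows that (d) implies (a).

It remains to show that (c) implies (a). Suppose that $\rho_n\ge\rho>0$ along a subsequence, to which we restrict attention. Let $R$ be the matrix of any MELE, and put $f_j=\log(R_{jj}/W_{jj})$.

For a nonempty set $I$ of indices, let $W_{ij}^I=W_{ij}/\sum_{l\in I}W_{lj}$ for $i,j\in I$. This is the matrix $W$ of the subsample $I$. The entries of $R$ on $I\times I$ sum to at most $|I|$. Proposition~\ref{prop}, applied to this subsample with $s=n$, therefore gives
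\[
\sum_{j\in I}\log(R_{jj}/W_{jj}^I)\le C'n
\]
except with probability $211e^{-n}$. Here $C'$ depends only on the bound on $m$.

The variables $W_{jj}^I/W_{jj}$, $j\in I$, are independent, and their means sum to $\mu(\R)=n$. Their product has mean at most $(n/|I|)^{|I|}\le e^n$. Hence $\sum_{j\in I}\log(W_{jj}^I/W_{jj})\le2n$ except with probability $e^{-n}$.

There are fewer than $2^n$ sets $I$. With probability tending to one, both bounds hold for all of them, and so $\sum_j(f_j)_+\le(C'+2)n$. Also $\sum_jf_j\ge-\gamma_n$. Thus, with probability tending to one,
\[
\sum_j|f_j|\le C''n,\qquad C''=2C'+5 .
\]
By Hoeffding's inequality, $\sum_jW_{jj}\ge\rho n/2$ with probability tending to one. Then at least $\rho n/4$ indices have $W_{jj}\ge\rho/4$, while at most $\rho n/8$ have $f_j<-8C''/\rho$. So at least $\rho n/8$ indices satisfy
\[
R_{jj}\ge c_\rho:=(\rho/4)\exp(-8C''/\rho).
\]
For each of them, $\widehat G_j$ has a jump of size at least $c_\rho$ and $P_j$ is continuous. Therefore $L_n\ge\rho c_\rho^2/32$ with probability tending to one, and (c) fails.
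\end{proof}

\subsection{Random designs}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Write $\bq_j=\bq(Y_j)$ and $E_k=\{y:|\bq(y)|\le k\}$ for integers $k$. Let $g(u,y)=\exp\{\alpha^*(u)+\beta^*(u)^\top\bq(y)\}$ and $g_i=g(U_i,\cdot)$. We apply tail bounds conditionally on the whole design sequence and then use the Borel--Cantelli lemma. All limits in $n$ hold almost surely.

\medskip\noindent\emph{Step 1: $\rho_n\to0$.}
Let $\bar g(y)=\E g(U,y)$, the density of $Y$ with respect to $G_0^*$, and let $f=g/\bar g$. For every $M>0$,
\[
\frac{\sum_ig_i^2}{\sum_ig_i}\le M\bar g+\sum_ig_i\one(g_i>M\bar g).
\]
Integration and the strong law give $\limsup_n\rho_n\le\PP\{f(U,Y)>M\}$. Now let $M\to\infty$.

\medskip\noindent\emph{Step 2: a local law of large numbers.}
Let $\widetilde p_j=1/\sum_ig_i(Y_j)$ and $\widetilde G=\sum_j\widetilde p_j\delta_{Y_j}$. Given the design, $\int h\,\dd\widetilde G$ has mean $\int h\,\dd G_0^*$. A positive fraction of the units have $\alpha^*(U_i)$ and $\beta^*(U_i)$ in a fixed bounded set. So for each $k$ there is $c_k>0$ such that eventually $\sum_ig_i\ge c_kn$ on $E_k$. Hoeffding's inequality gives
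\begin{equation}\label{eq:lln}
\int_{E_k}h\,\dd\widetilde G\to\int_{E_k}h\,\dd G_0^*
\end{equation}
for each $h$ that is bounded on $E_k$. For fixed $M$, the functions $e^{b^\top\bq}\one_{(-\infty,y]}$ with $|b|\le M$ and $y\le\infty$ can be covered on $E_k$ by finitely many bounded brackets of any given $L_1(G_0^*)$-width. The convergence is therefore uniform over these functions.

\medskip\noindent\emph{Step 3: the constraint costs $o(n)$.}
Fix $k_0$ such that $\int_{E_{k_0}}\bq\bq^\top\dd G_0^*$ is nonsingular. Given a small $\varepsilon>0$, choose $k\ge k_0$ with $\int_{E_k^c}|\bq|\,\dd G_0^*+\PP(Y\notin E_k)\le\varepsilon$. Define
\[
p_j'=\begin{cases}
\widetilde p_j\{1+\lambda^\top\bq_j\one(Y_j\in E_{k_0})\},&Y_j\in E_k,\\
\widetilde p_j/(1+n\widetilde p_j|\bq_j|),&Y_j\notin E_k .
\end{cases}
\]
Each term with $Y_j\notin E_k$ has $p_j'|\bq_j|\le1/n$. For $\lambda=0$, \eqref{eq:lln} and $\int\bq\,\dd G_0^*=0$ thus give $\limsup_n|\sum_jp_j'\bq_j|\le\varepsilon$. Eventually the linear equation $\sum_jp_j'\bq_j=0$ has a solution with $|\lambda|\le C\varepsilon$. In this step $C$ does not depend on $k$ or $\varepsilon$, so the resulting weights are positive when $\varepsilon$ is small.

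The log-EL is unchanged when all weights are multiplied by a constant. Reducing a weight cannot increase any denominator in \eqref{eq:fit}. Together with \eqref{eq:oracle}, this gives
\[
\ell(\beta^*,p')\ge\ell^\circ-C\varepsilon n-\sum_{j:Y_j\notin E_k}\log(1+n\widetilde p_j|\bq_j|).
\]
The exponential of the last sum has conditional mean at most $\exp(n\int_{E_k^c}|\bq|\,\dd G_0^*)\le e^{\varepsilon n}$. The sum is therefore eventually at most $2\varepsilon n$. As $\varepsilon$ is arbitrary, the matrix $R$ of $(\widehat\beta,\widehat p)$ satisfies
\begin{equation}\label{eq:J}
J(R)\ge-o(n).
\end{equation}

\medskip\noindent\emph{Step 4: $H^2(R,W)=o(n)$ and $L_n\to0$.}
Under (A1), the first claim follows from \eqref{eq:J}, Step~1 and Proposition~\ref{prop} with $s=2\log n$.

Under (A2), we use the preservation theorem of \citet{vdVW}: a continuous function of finitely many Glivenko--Cantelli classes is Glivenko--Cantelli if it has an integrable envelope. Thus $\{|\beta-\beta'|:\beta,\beta'\in\mathcal B\}$ is Glivenko--Cantelli. The class $\mathcal B$ is totally bounded in each empirical $L_1$ metric, and hence also in $L_1(P_U)$.

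Let $M$ be a uniform bound for $\mathcal B$. Given $\varepsilon>0$, choose $k$ with $2M\,\E\{|\bq(Y)|\one(Y\notin E_k)\}<\varepsilon$, and choose a finite $\varepsilon/(2k)$-net of $\mathcal B$ in $L_1(P_U)$. Let $\beta'$ be the net point nearest to $\widehat\beta$. Put
\[
c_{ij}=\{\widehat\beta(U_i)-\beta'(U_i)\}^\top\bq_j,\quad
s_i=k|\widehat\beta(U_i)-\beta'(U_i)|,\quad
s_j'=2M|\bq_j|\one(Y_j\notin E_k).
\]
Then $|c_{ij}|\le s_i+s_j'$, and eventually $\sum_j(s_j+s_j')\le2\varepsilon n$. The matrix $R_{ij}'=R_{ij}\exp(-c_{ij}-s_i-s_j')$ satisfies $R'\le R$. It belongs to the set $\mathcal M$ generated by the linear span of the net. Since $\sum_{i,j}(R_{ij}-R_{ij}')\ge H^2(R,R')$, we have $J(R')\ge J(R)-4\varepsilon n+H^2(R,R')$. The triangle inequality, Proposition~\ref{prop} and \eqref{eq:J} now give
\[
\tfrac13H^2(R,W)\le H^2(R,R')+\tfrac12H^2(R',W)\le4\varepsilon n+o(n).
\]
This proves the first claim under (A2).

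Changing one outcome changes $\sum_iZ_i$ by at most $2$. The conditional mean of this sum is at most $4n\rho_n^{1/2}$ by \eqref{eq:Z}. The bounded differences inequality gives $\sum_iZ_i=o(n)$. Hence $L_n\le n^{-1}\sum_i(3H_i+Z_i)\to0$.

\medskip\noindent\emph{Step 5: convergence of $\widehat\beta$ up to a shift.}
Write $nW_{ij}=f(U_i,Y_j)/\bar f_j$, where $\bar f_j=n^{-1}\sum_lf(U_l,Y_j)$. The strong law for $U$-statistics gives $n^{-2}\sum_{l\ne j}f(U_l,Y_j)\to1$. Also $f(U_j,Y_j)\le n$ for all but $o(n)$ indices. So $\bar f_j\le M+1$ for all but a fraction $1/M+o(1)$ of the indices. Since $f>0$, the same strong law applied to $\one(f<c)$ shows that
\[
\lim_{c\downarrow0}\limsup_n\,n^{-2}\#\{(i,j):nW_{ij}<c\}=0 .
\]
Let $F_{ij}=\log(R_{ij}/W_{ij})$. By Step~4, $\sum_{i,j}W_{ij}(e^{F_{ij}/2}-1)^2=o(n)$. Hence $F_{ij}\to0$ in probability when the indices are drawn uniformly. With $\Delta_i=\widehat\beta(U_i)-\beta^*(U_i)$, the same is true of
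\[
F_{ij}-F_{ij'}-F_{i'j}+F_{i'j'}=(\Delta_i-\Delta_{i'})^\top(\bq_j-\bq_{j'}).
\]
The support of $\bq(Y)$ contains $d+1$ affinely independent points. Small balls around them each contain a positive fraction of the $\bq_j$. So there is $c>0$ such that eventually, for every unit vector $e$, at least $cn^2$ pairs satisfy $|e^\top(\bq_j-\bq_{j'})|\ge c$. It follows that $\Delta_i-\Delta_{i'}\to0$ in probability for uniformly drawn $i,i'$.

Consequently there are $\epsilon_n\to0$ and a set of $n-o(n)$ \emph{good} rows such that
\begin{equation}\label{eq:good}
|\Delta_i-\Delta_{i'}|\le\epsilon_n,\qquad\sum_j|R_{ij}-W_{ij}|\le\epsilon_n
\qquad\text{for all good $i,i'$.}
\end{equation}
The second bound uses \eqref{eq:row} and Step~4.

By Egorov's theorem, there is a set $\mathcal U$, of $P_U$-probability as close to one as we wish, on which $\alpha^*$ and $\beta^*$ are bounded and $G(E_k^c\mid u)\to0$ uniformly as $k\to\infty$. For large $n$, choose a good row $i_n$ with $U_{i_n}\in\mathcal U$, and put $v_n=\Delta_{i_n}$. For each coordinate $l$, the empirical mean of $\min\{1,|(\widehat\beta-\beta^*-v_n)_l|\}$ tends to zero. These functions belong to a Glivenko--Cantelli class. Under (A1) this follows from the VC property of finite-dimensional spaces. Under (A2) it follows from the preservation theorem, because $v_n$ is bounded. Their $P_U$-means therefore tend to zero, which proves (a).

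\medskip\noindent\emph{Step 6: $v_n\to0$.}
Under (i), the sum of $\mathcal L$ and the constant functions is direct modulo null functions. On a finite-dimensional space, convergence in probability is equivalent to convergence in norm. So (a) gives $v_n\to0$.

For the other cases and for Step~7, define $\dd\nu_n=\dd\widehat G_{i_n}/g_{i_n}$. Then
\begin{equation}\label{eq:nu}
\dd\nu_n=t_n\exp(v_n^\top\bq)\,\dd\widehat G_0
\end{equation}
for some $t_n>0$. We have $\widetilde p_j=W_{i_nj}/g_{i_n}(Y_j)$, and $g_{i_n}$ is bounded away from zero on each $E_k$. By \eqref{eq:good}, the limits in Step~2 therefore also hold with $\nu_n$ in place of $\widetilde G$. Likewise $\widehat G_i(E_k)-P_i(E_k)\to0$ uniformly over good rows with $U_i\in\mathcal U$. Hence
\begin{equation}\label{eq:tight}
\lim_{k\to\infty}\limsup_n\max\{\widehat G_i(E_k^c):i\text{ is good},\ U_i\in\mathcal U\}=0 .
\end{equation}

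We claim that under (ii) or (iii) there is $\varepsilon>0$ such that
\begin{equation}\label{eq:expmom}
\limsup_n\int e^{\varepsilon|\bq|}\,\dd\nu_n<\infty .
\end{equation}
Under (iii), this follows from Step~2. Under (ii), choose points $b_1,\ldots,b_N$ in the support of $\beta^*(U)$ whose convex hull contains the ball of radius $3\varepsilon$ about $0$. Take $\mathcal U$ so large that each event $\{U\in\mathcal U,\ |\beta^*(U)-b_l|<\varepsilon\}$ has positive probability. Eventually each of these events occurs at some good row $i$, and $\widehat b_l=\widehat\beta(U_i)-v_n$ lies within $2\varepsilon$ of $b_l$. The law $\widehat G_i$ is proportional to $\exp(\widehat b_l^\top\bq)\,\dd\nu_n$. By \eqref{eq:tight}, it gives mass at least $1/2$ to a fixed $E_k$. So $\int\exp(\widehat b_l^\top\bq)\,\dd\nu_n$ stays bounded. Since $\max_l\widehat b_l^\top\bq\ge\varepsilon|\bq|$, the claim follows.

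By \eqref{eq:expmom} and the convergence on each $E_k$, the convex functions $b\mapsto\int e^{b^\top\bq}\,\dd\nu_n$ converge for $|b|<\varepsilon$ to the finite function $\int e^{b^\top\bq}\,\dd G_0^*$. This limit is strictly convex and has zero gradient at $0$. By \eqref{eq:constraint} and \eqref{eq:nu}, the $n$th function is minimized at $-v_n$. Convexity gives $v_n\to0$.

\medskip\noindent\emph{Step 7: convergence of $\widehat G_0$.}
Now $\widehat\beta(U_{i_n})=\beta^*(U_{i_n})+v_n$ is bounded. By \eqref{eq:tight}, there is $k_1$ such that eventually $\widehat G_{i_n}(E_{k_1})\ge1/2$. The constraint \eqref{eq:constraint} then gives
\[
\KL(\widehat G_0\|\widehat G_{i_n})=\log\int\exp\{\widehat\beta(U_{i_n})^\top\bq\}\,\dd\widehat G_0
\le\log2+k_1|\widehat\beta(U_{i_n})|=O(1).
\]
For every set $E$, data processing gives $\widehat G_0(E)\log\{1/\widehat G_{i_n}(E)\}\le\KL(\widehat G_0\|\widehat G_{i_n})+\log2$. So \eqref{eq:tight} implies that $\lim_k\limsup_n\widehat G_0(E_k^c)=0$.

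On the other hand, \eqref{eq:nu} and $v_n\to0$ show that, for each $k$ and uniformly in $y$,
\[
t_n\widehat G_0\{E_k\cap(-\infty,y]\}\to G_0^*\{E_k\cap(-\infty,y]\}.
\]
Letting $k\to\infty$ gives first $t_n\to1$ and then $\|\widehat G_0-G_0^*\|_\infty\to0$.
\end{proof}

\section{Details for the example in Section~\ref{sec:pairs}}

Let $\widetilde\ell(\theta)$ be the supremum of the log-EL over $p$. It is concave, because the log-EL is jointly concave in $(\theta,\log p)$. Put $\sigma(s)=1/(1+e^{-s})$ and $D_k=Y_{2k}-Y_{2k-1}$. The $D_k$ are i.i.d.\ $N(1,2)$.

Remove from the denominator of each $R_{ii}$ all terms outside the pair of unit $i$. This increases the log-EL. The $k$th pair then contributes $\log\sigma(s)+\log\sigma(\theta D_k-s)$, where $s$ can be given any value through the ratio $p_{2k-1}/p_{2k}$. The maximum is at $s=\theta D_k/2$, so
\[
\widetilde\ell(\theta)\le2\sum_k\log\sigma(\theta D_k/2).
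\]

For the reverse bound, fix $\theta>0$ and write $p_j\propto w_j\exp(-\theta Y_j^2/2)$. Row $i$ of $R$ is then proportional to $w_j\exp\{-\theta(Y_j-x_i)^2/2\}$. With probability tending to one, $\max_i|Y_i-x_i|\le n^{1/2}$. On this event, the optimal ratios within all pairs can be attained with $\max_j|\log w_j|=O(n)$. Each removed term is then at most $e^{-cn^2}$ times the retained ones, for some $c>0$. So the upper bound is attained up to $o(1)$, and
\[
n^{-1}\widetilde\ell(\theta)\to\E\log\sigma(\theta D_1/2)\quad\text{in probability, for each $\theta>0$.}
\]
The density $\varphi$ of $D_1$ satisfies $\varphi(s)/\varphi(-s)=e^s$, and so $\PP(D_1>0\mid|D_1|)=\sigma(|D_1|)$. The limit is thus the expected log-likelihood of a correctly specified logistic model for the sign of $D_1$. It has its unique maximum at $\theta/2=1$. By concavity, every fit with deficit $o_P(n)$ satisfies $\widehat\theta\to2$ in probability.

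\end{document}
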